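\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Hou--Kumar Condition for Feasibility Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hou and Kumar that maximizing debt-weighted service in every period is feasibility optimal for real-time traffic over Markov fading channels, both among all policies and among priority-based policies. The proof compares the debt with an auxiliary debt whose charge in each period depends on the state of that period. One quadratic inequality then suffices, even though the channels have memory.

We assume that channel and arrival states form an exogenous, finite-valued sequence with long-run frequencies, and that the debt repaid in a period is a fixed function of the events of that period. Under these assumptions, every feasible requirement, strictly feasible or not, is met with probability one.
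\end{abstract}

\section{Introduction}\label{sec:intro}

Voice and video packets are useful only if they arrive on time. An access point (AP) that carries such traffic must deliver enough packets to each client before their deadlines, over links whose quality changes with time.

Hou and Kumar \cite{HK} have given a general way to design schedulers for this task. Each client is assigned a \emph{pseudo-debt}, which grows at a constant rate and is repaid by service. In each period, the AP maximizes the expected repayment, weighted by the positive parts of the debts. Their main result, \cite[Theorem 3]{HK}, states that such a policy meets every strictly feasible requirement.

The proof in \cite{HK} uses a reduction to stationary randomized policies, the convexity of the feasible region, a Lyapunov drift theorem, and a lemma that turns a bound on time averages into sublinear growth. Its drift estimate also treats the current channel state as independent of the current debts, which can fail for Markov channels. The usual remedies, drift over many periods and fluid limits, add another layer to the argument.

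We prove the theorem without these ingredients. We split the constant growth rate of the debt into charges that depend on the state, each of which can be repaid in its own state. This changes the debt after $k$ periods by only $o(k)$. The square of the positive part of the new debt therefore grows by at most $o(k)$ in period $k$, and summing finishes the proof.

The argument uses the Markov assumption only to ensure that the finitely many states have long-run frequencies. It gives convergence with probability one, and needs feasibility rather than strict feasibility. As in the proof and the examples of \cite{HK}, the repayment in a period is taken to depend on that period alone. We show that the theorem is false if this convention is dropped.

Section \ref{sec:related} compares the proof with earlier ones. Sections \ref{sec:model} and \ref{sec:policies} set up the model and the policies. Section \ref{sec:memory} explains the difficulty caused by memory, and Section \ref{sec:main} proves the theorem. Section \ref{sec:application} applies it to a concrete policy, and Section \ref{sec:conclusion} gives closing remarks.

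\section{Related Work}\label{sec:related}

The policies of \cite{HK} belong to the max-weight family of Tassiulas and Ephremides \cite{TE}. The shortest analysis of such policies that we know is the approachability argument of Blackwell \cite{Bl}. Hou, Borkar, and Kumar \cite{HBK} have applied approachability to real-time traffic over static channels, and Walton and Xu \cite{WX} have presented max-weight as an instance of Blackwell's strategy. That argument, however, requires a drift condition at every step, which Markov channels can violate.

Several methods handle memory. Neely \cite{Ne} has analyzed the drift over frames of many slots under a decaying memory assumption. Huang and Neely \cite{HN} have used frames that end at return times of the Markov chain, as have Tsanikidis and Ghaderi \cite{TG} for traffic with deadlines. These proofs must control both the distribution of states in a frame and the movement of the weights during it. Andrews et al.\ \cite{An} have used fluid limits, which must first be constructed and shown to inherit the scheduling rule. These methods also give stronger forms of stability for interior loads, which feasibility optimality does not ask for and which we do not prove.

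The closest work is that of Ross, Bambos, and Michailidis \cite{RBM}. They have proved rate stability of cone schedules, which include max-weight, on each sample path and throughout the closed stability region, assuming only that arrival rates and state frequencies exist. They have also noted robustness to sublinear perturbations. The generality of our statement thus has a known counterpart for queues. Their proof is a geometric study of the workload trajectory through a sequence of intermediate propositions. Our contribution is the reduction of the theorem to the single inequality (\ref{eq:key}) below.

The parts of this reduction have their own precedents. The quadratic estimate is Blackwell's. Splitting a feasible rate among states is standard \cite{An}, \cite[Proposition 3.1]{RBM}. Hou and Kumar \cite[Section V]{HK} have used such a split to design other policies, which must compute it, whereas we use it only in the analysis. Applying a potential function to a nearby auxiliary sequence is familiar in stochastic optimization, as in the perturbed iterate analysis of Mania et al.\ \cite{Ma}.

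\section{System Model}\label{sec:model}

We use the model of \cite{HK}. An AP serves clients $1,\dots,N$ over periods $k=0,1,\dots$ of $T$ slots each. When period $k$ starts, each client in a set $S_k$ receives one new packet. The packet of client $n$ is dropped unless it is delivered within $\tau_n\le T$ slots.

Throughout period $k$, the channel is in a state $c_k$ from a finite set. Without rate adaptation, a transmission to client $n$ in channel state $c$ takes one slot and succeeds independently with probability $p_{c,n}$. With rate adaptation, it takes $s_{c,n}$ slots and always succeeds. The AP observes the \emph{state} $x_k=(c_k,S_k)$ and the outcome of each transmission.

We assume that the state sequence is exogenous, that is, generated independently of the AP's coin tosses and the transmission noise, and unaffected by scheduling. We also assume that, with probability one, the frequencies
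\begin{equation}\label{eq:freq}
f_x=\lim_{K\to\infty}\frac1K\,\#\{k<K: x_k=x\}
\end{equation}
exist for all $x$. They may be random.

In \cite{HK}, channels and arrivals are driven by two independent, stationary, irreducible finite Markov chains. The pair is a finite Markov chain, possibly reducible. It lies in a closed communicating class from some time on, so (\ref{eq:freq}) holds by the ergodic theorem for Markov chains \cite[Section 1.10]{No}. Periodic chains are included.

Client $n$ asks for $q_n>0$ deliveries per period. Let $d_n(t)$ count its deliveries up to slot $t$.

\begin{definition}\label{def:fulfill}
A policy \emph{fulfills} $q=[q_n]$ if, for all $n$ and all $\epsilon>0$, the probability that $d_n(t)>(q_n-\epsilon)t/T$ tends to $1$ as $t\to\infty$.
\end{definition}

For vectors, inequalities and the positive part $v^+$ are taken coordinatewise, and $|v|$ is the Euclidean norm.

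\section{Scheduling Policies}\label{sec:policies}

A \emph{rule} is a deterministic plan for one period. It specifies what to transmit next, if anything, given the state and the outcomes seen so far in the period. There are finitely many rules. A \emph{priority rule} lists some of the clients and serves their packets in that order.

A policy may be randomized and may depend on the whole past. By tossing its coins for each period in advance, we view it as choosing a rule $a_k$ at the start of period $k$, after seeing $x_k$. The class $\mathbb P$ of \emph{priority-based policies} consists of those that choose only priority rules.

\begin{definition}
Fix a class of policies. A vector $q$ is \emph{feasible} in the class if some member fulfills it, and \emph{strictly feasible} if $q/\alpha$ is feasible for some $\alpha\in(0,1)$. A policy is \emph{feasibility optimal} in the class if it fulfills every strictly feasible $q$.
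\end{definition}

A policy that fulfills $q/\alpha$ also fulfills $q$, so strict feasibility implies feasibility. We treat the class of all policies and the class $\mathbb P$ together, writing $\mathcal A$ for the set of rules that the class allows.

\section{Channels with Memory}\label{sec:memory}

A natural measure of how far client $n$ has fallen behind is the \emph{delivery debt} $q_nk-d_n(kT)$. For this debt, the proof in \cite{HK} uses a comparison policy whose expected deliveries, conditioned on the current debts, exceed $q$. When the channel has memory, the debts carry information about its state, and no such policy need exist.

\begin{example}\label{ex:memory}
A single client has a packet in every period. Its channel is either good, with reliability $1$, or bad, with reliability $0$. The channel is stationary and switches between periods with probability $1/10$. Thus $q=1/4$ is strictly feasible.

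Suppose that the AP transmits exactly when the debt is positive. For $k\ge2$, the debt at the start of period $k$ equals $k/4$ exactly when periods $1,\dots,k-1$ were bad. Given this event, no rule delivers in period $k$ with probability above $1/10$. The squared debt then increases in expectation by at least $2(k/4)(1/4-1/10)$, which is unbounded in $k$. $\Box$
\end{example}

The trouble is that the AP is charged $1/4$ even in periods when it can repay nothing. Charging $1/2$ in good periods and $0$ in bad ones would make every charge payable at once, and would change the total after $k$ periods by only $o(k)$. The next section does this in general.

\section{A Sufficient Condition for Feasibility Optimality}\label{sec:main}

We first recall the notion of debt used in \cite{HK}.

\begin{definition}\label{def:debt}
A \emph{pseudo-debt} is a process $r(k)\in\mathbb R^N$ with
\[
r(0)=0,\qquad r(k+1)=r(k)+z-\mu(k),
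\]
such that:
\begin{enumerate}
\item The charge $z$ is a constant vector determined by $q$.
\item The repayment $\mu(k)$ is a fixed bounded function of the state, transmissions, and outcomes of period $k$.
\item A policy fulfills $q$ if and only if $r(k)^+/k\to0$ in probability under that policy.
\end{enumerate}
\end{definition}

The delivery debt is an example, with $z=q$ and $\mu_n(k)$ the indicator of a delivery to client $n$. In \cite{HK}, $z_n$ is also required to be positive, increasing, and linear in $q_n$, and $\mu_n(k)$ to be non-negative and to vanish when client $n$ is not served. We do not need these conditions. Item 2 makes precise the requirement in \cite{HK} that $\mu_n(k)$ be determined by the client's behavior. We return to it in Example \ref{ex:reading}.

Let $m(x,a)$ be the mean repayment when rule $a$ is used in state $x$, and put $m_k=m(x_k,a_k)$. The vectors $\mu(k)-m_k$ are uniformly bounded martingale differences. By the strong law of large numbers, the sum of the first $K$ such differences is $o(K)$ with probability one.\footnote{For completeness, let $W_K$ be this sum. Orthogonality gives $E|W_K|^2=O(K)$. Hence $\sum_j|W_{j^2}/j^2|^2$ has finite mean, and $W_{j^2}/j^2\to0$ with probability one. Between $j^2$ and $(j+1)^2$, the sum moves by $O(j)$.} Thus, under any policy, with probability one,
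\begin{equation}\label{eq:lln}
r(K)=Kz-\sum_{k<K}m_k+o(K).
\end{equation}

The \emph{payoff function} of \cite{HK} is
\begin{equation}\label{eq:payoff}
E\{r(k)^+\cdot\mu(k)\mid x_k,r(k)\}.
\end{equation}
It is an average of the numbers $r(k)^+\cdot m(x_k,a)$ over the choice of rule. A policy therefore maximizes it within its class exactly when, with probability one,
\begin{equation}\label{eq:max}
r(k)^+\cdot\bigl(m(x_k,a)-m_k\bigr)\le0\quad\text{for all }a\in\mathcal A.
\end{equation}

\begin{theorem}\label{thm:main}
Assume the model of Section \ref{sec:model}, and let $r(k)$ be a pseudo-debt as in Definition \ref{def:debt}. Consider either the class of all policies or the class $\mathbb P$. Let $\eta$ be a member that maximizes (\ref{eq:payoff}) within the class in every period. If $q$ is feasible in the class, then $r(k)^+/k\to0$ with probability one under $\eta$. In particular, $\eta$ is feasibility optimal in the class.
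\end{theorem}

\begin{IEEEproof}
Run $\eta$ on the same state sequence as a policy $\eta'$ of the class that fulfills $q$, and mark the quantities of $\eta'$ with primes. Since $r'(K)^+/K\to0$ in probability, this convergence holds with probability one along a subsequence. Fix a sample path on which it holds, together with (\ref{eq:freq}), (\ref{eq:lln}) for both policies, and (\ref{eq:max}) for $\eta$ and all $k$. Such paths have probability one, and the rest of the proof is deterministic.

For each state $x$ that occurs, average $m'_k$ over the periods $k<K$ with $x_k=x$. These averages are bounded, so along a further subsequence they converge to vectors $y_x$. Dividing (\ref{eq:lln}) for $\eta'$ by $K$ and taking the limit gives
\[
\delta:=\sum_x f_xy_x-z\ge0.
\]

Now charge $y_x-\delta$ in state $x$. That is, define
\[
g_k=y_{x_k}-\delta-m_k,\qquad u(K)=\sum_{k<K}g_k,
\]
and let $B=\sup_k|g_k|<\infty$. By (\ref{eq:freq}), the new charges have long-run average $z$, so (\ref{eq:lln}) gives
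\begin{equation}\label{eq:close}
|u(k)-r(k)|=o(k).
\end{equation}
Since $y_x$ is a limit of averages of vectors $m(x,a)$ with $a\in\mathcal A$, and $\delta\ge0$, (\ref{eq:max}) gives $r(k)^+\cdot g_k\le0$. Hence
\[
u(k)^+\cdot g_k\le\bigl(u(k)^+-r(k)^+\bigr)\cdot g_k\le B\,|u(k)-r(k)|.
\]
Using $(b+c)^+\le|b^++c|$ in each coordinate, we obtain
\begin{align}
|u(k+1)^+|^2&\le|u(k)^++g_k|^2\nonumber\\
&\le|u(k)^+|^2+2B\,|u(k)-r(k)|+B^2.\label{eq:key}
\end{align}
By (\ref{eq:close}), the last two terms are $o(k)$. Summing over $k<K$ gives $|u(K)^+|^2=o(K^2)$. By (\ref{eq:close}) again, $|r(K)^+|=o(K)$.
\end{IEEEproof}

The two choices of class give the two parts of \cite[Theorem 3]{HK}. The vectors $y_x$ may depend on the entire sample path. This causes no difficulty, since $\eta$ never uses them and no expectation is taken after they are defined.

The following example shows why repayments cannot be allowed to depend freely on earlier periods, either here or in \cite{HK}.

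\begin{example}\label{ex:reading}
A single client has a perfect channel, a packet in every period, and $z=q=1/2$. Let its even-numbered deliveries repay $2$ and its odd-numbered deliveries repay $0$. This debt stays within $1$ of the delivery debt, so it satisfies every condition above except item 2. Until a first delivery is made, all rules have payoff $0$. The policy that always idles therefore maximizes the payoff in every period, yet it fails to fulfill the strictly feasible $q$. $\Box$
\end{example}

\section{Scheduling Policies for Time-Varying Channels}\label{sec:application}

To apply Theorem \ref{thm:main}, it remains to maximize the payoff within one period. We use the delivery debt. With rate adaptation, this amounts to choosing packets of largest total positive debt that can all meet their deadlines, which is the knapsack problem treated in \cite[Section VII]{HK}.

Suppose instead that there is no rate adaptation and that all clients share a deadline $\tau$. Fix a period with channel state $c$, and put $v_n=r_n(k)^+p_{c,n}$. Number the clients that have a packet and $v_n>0$ so that $v_1\ge\dots\ge v_J$. The \emph{joint debt-channel policy} of \cite{HK} serves them in this order.

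Hou and Kumar \cite[Theorem 4]{HK} have shown by interchanges that this order is best among priority rules. The conservation-law argument for the $c\mu$ rule (see Shanthikumar and Yao \cite{SY}) compares it with all rules at once. We include the argument for completeness. Jaramillo, Srikant, and Ying \cite{JSY} have proved the optimality of a greedy rule in a closely related model.

\begin{theorem}
In the model of Section \ref{sec:model}, without rate adaptation and with a common deadline, the joint debt-channel policy fulfills every $q$ that is feasible in the class of all policies.
\end{theorem}

\begin{IEEEproof}
Consider any rule, and let $U_n$ be the number of attempts it makes for the packet of client $n$ until delivery or expiry. Each attempt succeeds with probability $p_{c,n}$ given the past, so $E\{\mu_n(k)\}=p_{c,n}E\{U_n\}$. With $v_{J+1}:=0$, the payoff is
\[
\sum_{n=1}^Jv_nE\{U_n\}=\sum_{j=1}^J(v_j-v_{j+1})E\{U_1+\dots+U_j\}.
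\]
Draw in advance the number $\gamma_n$ of attempts that the packet of client $n$ needs. Every rule satisfies
\[
U_1+\dots+U_j\le\min\{\tau,\gamma_1+\dots+\gamma_j\},
\]
and the order $1,\dots,J$ attains equality for every $j$. It thus maximizes the payoff among all rules, and Theorem \ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have proved the sufficient condition of Hou and Kumar from the law of large numbers, a convergent subsequence, and one quadratic inequality. Once the charge in each period is matched to its state, the memory of the channel enters only through an $o(k)$ error in the weights. No frames, mixing estimates, or fluid limits are needed to absorb this error. For exogenous finite-valued states with long-run frequencies, the same proof covers feasible requirements on the boundary and gives convergence with probability one.

\end{document}
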